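\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\A}{\bm{A}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vsoc}{v_{\mathrm{SOC}}}

\title{Convex Relaxations of Compressed Sensing:\\ A Tangent Plane Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas and Johnson compare two convex relaxations of $\ell_2$ regularized
compressed sensing. Their comparison theorem states that every level of the sum
of squares hierarchy is at least as strong as the second order cone relaxation.
We give a short proof that uses no dual problem, no duality or separation
theorem and no matrix inequality. We minimize one smooth function and read the
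sum of squares certificate off a Taylor expansion at the minimizer. The same
argument covers every regularization parameter, all nonnegative weights and all
problem data. We also reprove their equivalence between the second order cone
relaxation and basis pursuit denoising, with a threshold that remains finite for
underdetermined systems.
\end{abstract}

\section{Introduction}

Compressed sensing asks for a vector with few nonzero entries that nearly
reproduces a given list of linear measurements. Let $\A\in\R^{m\times n}$,
$\bm b\in\R^m$, $\epsilon\ge0$ and $\gamma>0$, and let
$\W=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_i\ge0$. Bertsimas and
Johnson \cite{BJ} study the regularized problem
\begin{equation}\label{cs}
\min_{\x\in\R^n}\ \|\x\|_0+\frac1\gamma\|\W\x\|_2^2
\quad\text{s.t.}\quad \|\A\x-\bm b\|_2^2\le\epsilon .
\end{equation}
They bound its value from below in two ways. A second order cone program gives a
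bound $\vsoc$, and level $d$ of the sum of squares (SOS) hierarchy gives a bound
$v_d$. Their two central results concern these relaxations. For large $\gamma$,
the second order cone program is equivalent to weighted basis pursuit denoising
\cite[Theorem 4]{BJ}, that is, to
\begin{equation}\label{bpd}
\min_{\x\in\R^n}\ \|\W\x\|_1
\quad\text{s.t.}\quad \|\A\x-\bm b\|_2^2\le\epsilon .
\end{equation}
For every $d\ge1$, one has $v_d\ge\vsoc$ \cite[Theorem 5]{BJ}. The second result
has the harder proof and is our main subject.

\subsection{Contributions and Structure}

We prove $v_d\ge\vsoc$ without restrictions on the data
(Theorem~\ref{thm:sos}). The only tools are compactness, the derivative test at
a minimum, and completing a square. The proof is independent of the equivalence
with \eqref{bpd}. We prove that equivalence as well (Theorem~\ref{thm:bpd}).
There the key inequality is standard, and what we add is a threshold on $\gamma$
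that is always finite.

Section~\ref{sec:lit} describes the existing arguments and the ideas we borrow.
Section~\ref{sec:form} defines the relaxations and records two elementary facts.
Section~\ref{sec:relax} proves the theorems.

\paragraph{Notation:} Vectors and matrices are set in bold, and
$s_+=\max(s,0)$. Throughout,
\[
c_i=\frac{w_i}{\sqrt\gamma},\qquad
g(\x)=\|\A\x-\bm b\|_2^2-\epsilon,\qquad
\X=\{\x\in\R^n: g(\x)\le0\}.
\]
Optimal values are infima or suprema, with $\inf\emptyset=+\infty$.

\section{Literature Review}\label{sec:lit}

We know of two earlier routes to the inequality $v_d\ge\vsoc$. Both pass through
conic strong duality. We outline them and then credit the ingredients of our own
argument. No result cited here is assumed in the later sections.

\subsection{Gram Matrix Certificates}

The proof in \cite{BJ} first replaces the second order cone relaxation by
\eqref{bpd}, and then replaces \eqref{bpd} by its dual. From each dual feasible
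point it builds a Gram matrix of order $2n+1$. A generalized Schur complement
and two eigenvalue computations show that this matrix is positive semidefinite.
The argument is written for $\W=\bm I$ and
$\gamma\ge\max_{\x\in\X}\|\x\|_\infty^2$, and the extension to other $\gamma$ is
asserted. When $m<n$, a nonempty $\X$ contains a line, so this threshold is
infinite.

\subsection{Moment Relaxations}

For quadratic problems with indicator variables, the $2\times2$ minors of the
moment matrix in Shor's relaxation imply the perspective constraints. See Han,
G\'omez and Atamt\"urk \cite[Theorem 1]{HGA}, who attribute this to Dong and
Linderoth \cite{DL}. This short observation adapts to \eqref{cs} and shows that
the moment bound is at least $\vsoc$. However, weak duality places $v_1$
\emph{below} the moment bound. To finish, one must identify the two semidefinite
programs as a dual pair, verify a constraint qualification and invoke strong
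duality. This works for positive weights, because the SOS program is then
strictly feasible. With zero weights, both programs can fail to be strictly
feasible, and a further argument is needed. Our proof needs none of these steps.

\subsection{Perspective Cuts and Penalties}

The tangent planes of $x^2/z$ are the perspective cuts of Frangioni and Gentile
\cite{FG}. The construction closest to ours is that of Wu, Sun, Li and Zheng
\cite[Theorem 5]{WSLZ}. For linearly constrained problems, they use the squares
$(x_i-\bar x_iz_i/\bar z_i)^2$, formed at an optimum $(\bar\z,\bar\x)$ of the
perspective relaxation, to obtain a quadratic program with the same bound. We
use the same squares. Two obstacles remain in our setting. The ratio
$\bar x_i/\bar z_i$ is undefined when $\bar z_i=0$, which is typical for a sparse
solution, and the constraint $g\le0$ need not have a Lagrange multiplier. We
remove the first by keeping $z_i\ge\delta$, and the second by a quadratic
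penalty. The penalty is a classical device from the proofs of the multiplier
rule by Beltrami \cite{Bel} and McShane \cite{McS}.

It is also known that minimizing the perspective objective over $\z$ gives the
reverse Huber penalty, which is a multiple of the $\ell_1$ norm near the origin
\cite{Owen,PWE,DCL}. Theorem~\ref{thm:bpd} rests on this fact.

\section{Formulation Properties}\label{sec:form}

The second order cone relaxation of \eqref{cs} considered in \cite{BJ} is
\begin{equation}\label{soc}
\begin{aligned}
\vsoc=\inf_{\z,\x,\bm\theta\in\R^n}\quad&\sum_{i=1}^n(z_i+c_i^2\theta_i)\\
\text{s.t.}\quad& g(\x)\le0,\quad x_i^2\le z_i\theta_i,\quad
0\le z_i\le1,\quad\theta_i\ge0\quad\forall\,i .
\end{aligned}
\end{equation}
For the SOS relaxation \cite{Las}, view \eqref{cs} as the minimization of
\[
f(\z,\x)=\sum_{i=1}^n(z_i+c_i^2x_i^2)
\]
subject to $g\le0$, $x_iz_i=x_i$ and $z_i^2=z_i$. Let $QM_d$ be the convex cone
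of polynomials
\[
s_0-s_1g+\sum_{i=1}^np_i\,(x_iz_i-x_i)+\sum_{i=1}^nr_i\,(z_i^2-z_i),
\]
where $s_0$ and $s_1$ are sums of squares, $\deg s_0\le2d$, and $s_1,p_i,r_i$
have degree at most $2d-2$. Then
\begin{equation}\label{sos}
v_d=\sup\{\lambda\in\R: f-\lambda\in QM_d\}.
\end{equation}

By definition, $QM_1$ contains $-g$ and all squares of affine polynomials,
including the nonnegative constants. We need three more kinds of elements. For
$\bm t\in\R^n$, put
\[
\ell_{\bm t}(\z,\x)=\sum_{i=1}^n\big[(1-t_i^2)z_i+2t_ic_ix_i\big].
\]

\begin{lemma}\label{lem}
The cone $QM_1$ contains $z_i$, $1-z_i$ and $f-\ell_{\bm t}$ for all $i$ and all
$\bm t$.
\end{lemma}

\begin{proof}
We have $z_i=z_i^2-(z_i^2-z_i)$, \ $1-z_i=(1-z_i)^2-(z_i^2-z_i)$, and
\[
f-\ell_{\bm t}=\sum_{i=1}^n\Big[(c_ix_i-t_iz_i)^2+2t_ic_i(x_iz_i-x_i)
-t_i^2(z_i^2-z_i)\Big].\qedhere
\]
\end{proof}

The second fact matters only when some weight is zero. Let
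$\mathcal V=(\ker\A\cap\ker\W)^\perp$, which is $\R^n$ if all weights are
positive. Projecting $\x$ orthogonally onto $\mathcal V$ changes neither $\A\x$
nor $\W\x$. The linear map $\x\mapsto(\A\x,\W\x)$ is injective on $\mathcal V$,
so a subset of $\mathcal V$ on which $\A\x$ and $\W\x$ are bounded is itself
bounded.

\section{Comparing the Convex Relaxations}\label{sec:relax}

\subsection{The Second Order Cone Relaxation}

When does \eqref{soc} select the same vectors as \eqref{bpd}? As in \cite{BJ},
we read \eqref{soc} in two stages. Let $\Phi(\x)$ be the infimum over
$(\z,\bm\theta)$ with $\x$ fixed, and call $\x$ optimal for \eqref{soc} if it
minimizes $\Phi$ over $\X$. For positive weights the inner infimum is attained,
so this is the usual meaning. It is not attained if $w_i=0$ and $x_i\ne0$ for
some $i$.

\begin{theorem}\label{thm:bpd}
Suppose $\X\neq\emptyset$. Let $\tau$ and $\X^\star$ be the optimal value and the
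optimal set of \eqref{bpd}, and let
$\gamma_0=\sup_{\x\in\X^\star}\|\W\x\|_\infty^2$. Then
$\gamma_0\le\tau^2<\infty$. For every $\gamma\ge\gamma_0$, the set of vectors
optimal for \eqref{soc} is exactly $\X^\star$, and $\vsoc=2\tau/\sqrt\gamma$.
\end{theorem}

\begin{proof}
The set $\X^\star$ is nonempty because $\|\W\x\|_1$ has compact sublevel sets on
$\X\cap\mathcal V$. Also $\gamma_0\le\tau^2$ because
$\|\cdot\|_\infty\le\|\cdot\|_1$. At any feasible point of \eqref{soc},
\[
z_i+c_i^2\theta_i\ \ge\ 2c_i\sqrt{z_i\theta_i}\ \ge\ 2c_i|x_i| .
\]
This bound is tight when $c_i|x_i|\le1$: take
$(z_i,\theta_i)=(c_i|x_i|,\,|x_i|/c_i)$ if $c_i>0$, and let $z_i\downarrow0$
with $\theta_i=x_i^2/z_i$ if $c_i=0$. Since $\gamma\ge\gamma_0$, it is tight at
every $\x^\star\in\X^\star$. Hence, for all $\x\in\X$,
\[
\Phi(\x^\star)=\frac{2\tau}{\sqrt\gamma}\le\frac{2}{\sqrt\gamma}\|\W\x\|_1
\le\Phi(\x),
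\]
and the first inequality is strict unless $\x\in\X^\star$.
\end{proof}

\begin{remark}
Since $\X^\star\subseteq\X$, the conclusion holds in particular for
$\gamma\ge\max_{\x\in\X}\|\W\x\|_\infty^2$, the threshold given in
\cite[Theorem 4]{BJ}.
\end{remark}

\subsection{The Positive Semidefinite Cone Relaxation}

We now compare \eqref{sos} with \eqref{soc}. The polynomials $\ell_{\bm t}$ are
the tangent planes of the objective of \eqref{soc} once $\bm\theta$ is
eliminated, and Lemma~\ref{lem} certifies that $f$ lies above each of them. It
remains to choose the point of tangency.

\begin{theorem}\label{thm:sos}
For all $\A$, $\bm b$, $\epsilon\ge0$, $\gamma>0$ and nonnegative weights, and
for every $d\ge1$, we have $v_d\ge\vsoc$.
\end{theorem}

\begin{proof}
Fix a real $\lambda<\vsoc$ and $\delta\in(0,1)$. As $QM_1\subseteq QM_d$, it is
enough to show that $f-\lambda+n\delta\in QM_1$.

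\emph{The point.} On $[\delta,1]^n\times\R^n$ consider the continuously
differentiable functions
\[
F=\sum_{i=1}^n\Big(z_i+\frac{c_i^2x_i^2}{z_i}\Big),\qquad
P_K=F+K(g_+)^2\quad(K=1,2,\dots).
\]
They depend on $\x$ only through $\A\x$ and $\W\x$, and a bound on $P_K$ bounds
both of these. So, with $\x$ restricted to $\mathcal V$, the sublevel sets of
$P_K$ are compact. The sets $\{P_K\le\lambda\}$ decrease with $K$. A point common
to all of them would have $g\le0$ and $F\le\lambda$, and setting
$\theta_i=x_i^2/z_i$ in \eqref{soc} would give $\vsoc\le\lambda$. Hence one of
these sets is empty. Fix that $K$, and let $(\bar\z,\bar\x)$ minimize $P_K$ over
$[\delta,1]^n\times\R^n$.

\emph{The certificate.} Put
\[
t_i=c_i\bar x_i/\bar z_i,\qquad a_i=1-t_i^2,\qquad \mu=2K\,g(\bar\x)_+\ge0 .
\]
At $(\bar\z,\bar\x)$, both $F$ and $\ell_{\bm t}$ have value
$\sum_i(1+t_i^2)\bar z_i$, derivative $a_i$ in $z_i$, and derivative $2t_ic_i$ in
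$x_i$. At this point the quadratic $\ell_{\bm t}+\mu g$ therefore has the same
gradient as $P_K$, and its value is $\kappa=F+2K(g_+)^2\ge P_K>\lambda$. The
gradient in $\x$ vanishes by minimality, so the Taylor expansion of this
quadratic is
\[
\ell_{\bm t}+\mu g=\kappa+\sum_{i=1}^na_i(z_i-\bar z_i)
+\mu\|\A(\x-\bar\x)\|_2^2 .
\]
Rearranging gives the polynomial identity
\begin{equation}\label{cert}
f-\lambda+n\delta=(f-\ell_{\bm t})+\mu\|\A(\x-\bar\x)\|_2^2-\mu g
+(\kappa-\lambda)+\sum_{i=1}^n\big[a_i(z_i-\bar z_i)+\delta\big].
\end{equation}
Recall that $a_i$ is the derivative of $P_K$ in $z_i$ at the minimizer. If
$a_i>0$, then $\bar z_i=\delta$ and the $i$th bracket is $a_iz_i+t_i^2\delta$.
Otherwise $a_i=0$ or $\bar z_i=1$, and the bracket is $|a_i|(1-z_i)+\delta$. By
Lemma~\ref{lem}, every term on the right of \eqref{cert} lies in $QM_1$.
\end{proof}

\begin{remark}
For small $\gamma$, Theorem~\ref{thm:sos} does not follow from a certificate for
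\eqref{bpd}. Take $n=1$, $w_1=\gamma=1$ and $g=(x-3)^2-1$. Then
$2\tau/\sqrt\gamma=4$, whereas $\vsoc=5$. As $K\to\infty$, $\delta\to0$ and
$\lambda\to5$, identity \eqref{cert} becomes
\[
z+x^2-5=(x^2-4x+4z)+2(x-2)^2-2g+3(1-z).
\]
\end{remark}

\begin{remark}
Some slack in the certificate is unavoidable, because the supremum in
\eqref{sos} need not be attained. Take $n=1$, $\A=(1,0)^T$, $\bm b=(2,1)^T$ and
$\epsilon=w_1=\gamma=1$. Then $g=(x-2)^2$ and $v_d=\vsoc=5$. If $f-5\in QM_d$,
setting $z=1$ gives $s_0(1,x)=x^2-4+s_1(1,x)(x-2)^2$. The right side changes
sign at $x=2$, which a sum of squares cannot do.
\end{remark}

\section{Conclusion}

The comparison between the SOS and second order cone relaxations of \eqref{cs}
reduces to the single identity \eqref{cert}, whose coefficients are explicit
functions of one minimizer. Neither duality nor a constraint qualification is
involved. As a result, small $\gamma$, underdetermined systems, zero weights and
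an empty feasible set are all covered by the same proof.

\begin{thebibliography}{99}

\bibitem{BJ} Bertsimas, D., Johnson, N.A.G.: Compressed sensing: a discrete
optimization approach. Machine Learning (2024). arXiv:2306.04647

\bibitem{HGA} Han, S., G\'omez, A., Atamt\"urk, A.: $2\times2$-convexifications
for convex quadratic optimization with indicator variables. arXiv:2004.07448,
version of April 2020

\bibitem{DL} Dong, H., Linderoth, J.: On valid inequalities for quadratic
programming with continuous variables and binary indicators. In: Integer
Programming and Combinatorial Optimization. Springer (2013)

\bibitem{FG} Frangioni, A., Gentile, C.: Perspective cuts for a class of convex
0--1 mixed integer programs. Mathematical Programming \textbf{106}, 225--236
(2006)

\bibitem{WSLZ} Wu, B., Sun, X., Li, D., Zheng, X.: Tight MIQP reformulations for
semi-continuous quadratic programming: lift-and-convexification approach.
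arXiv:1507.05708 (2015)

\bibitem{Bel} Beltrami, E.J.: A constructive proof of the Kuhn--Tucker
multiplier rule. Journal of Mathematical Analysis and Applications \textbf{26},
297--306 (1969)

\bibitem{McS} McShane, E.J.: The Lagrange multiplier rule. American Mathematical
Monthly \textbf{80}, 922--925 (1973)

\bibitem{Owen} Owen, A.B.: A robust hybrid of lasso and ridge regression.
Contemporary Mathematics \textbf{443} (2007)

\bibitem{PWE} Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via
Boolean relaxations. Mathematical Programming \textbf{151}, 63--87 (2015)

\bibitem{DCL} Dong, H., Chen, K., Linderoth, J.: Regularization vs.\ relaxation:
a conic optimization perspective of statistical variable selection.
arXiv:1510.06083 (2015)

\bibitem{Las} Lasserre, J.B.: Global optimization with polynomials and the
problem of moments. SIAM Journal on Optimization \textbf{11}, 796--817 (2001)

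\end{thebibliography}
\end{document}
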